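# The Price of Optimal Transport in Multi-Draft Block Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Block verification in speculative decoding is often posed as an optimal transport problem: couple $K$ i.i.d. drafts with the target to maximize the expected acceptance length, then modify the target so that the output stays exact. We prove that, for every $K$, solving this problem over all couplings can slow decoding down by an unbounded factor. We consider texts of at most $L$ tokens, where $L$ is the draft length. First, for large $L$ we construct models on which every lossless decoder that is optimal in each iteration, given its earlier output blocks, makes $\Omega(\sqrt{L/K})$ target calls in expectation. Ordinary single-draft block verification makes at most $1+\ln(4K)$. Second, for fixed $K$ and bounded divergence, requiring only the first iteration to be $(1-\varepsilon)$-optimal costs $\Theta(\log\min\{L,1/\varepsilon\})$ calls in the worst case, even with the best possible continuation. Both constructions use finite vocabularies that grow with $L$. Third, the loss is also unbounded for memoryless models on any fixed vocabulary, as the target approaches a full-support draft and the divergence of the whole text stays fixed.

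## 1 Introduction

Speculative decoding (SD) reduces the number of serial calls to a large target model. A small model drafts several tokens, and one target call decides how many to keep, without changing the output distribution (Leviathan et al., 2023; Chen et al., 2023).

Two ideas increase the number of tokens kept. **SpecTr** (Sun et al., 2023) draws several drafts and chooses among them by optimal transport (OT). **Greedy block verification (GBV)** (Sun et al., 2024; 2025) treats a single draft as a whole and attains the largest possible expected acceptance length in one iteration. **SpecTr-GBV** (Lin et al., 2026) combines them into an OT problem between $K$ draft blocks and a target block, which it studies over a restricted class of couplings.

This line of work treats the block-level OT optimum as the ideal, and computation as the obstacle. However, an optimal coupling changes the law that the rest of the text must follow. GBV and SpecTr-GBV account for this with a distribution modification step, and their guarantees do not measure what that step costs later.

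We therefore ask: **if the multi-draft block OT problem could be solved exactly and for free, would decoding be fast?** For every number of drafts, the answer can be no.

The reason is that an optimal coupling uses up all the target mass on prefixes that the drafts oversupply. After a rejection, the text must avoid these prefixes, and fresh drafts can run into them almost at once. If the next iteration is also optimal, it creates the same obstacle again.

We prove three results, all for texts of at most $L$ tokens.

- **Optimizing every iteration can cost a polynomial factor.** For each $K$ and large $L$, there are models on a large finite vocabulary that force $\Omega(\sqrt{L/K})$ expected calls, whichever optimal couplings are chosen. Single-draft block verification needs at most $1+\ln(4K)$. The order $\sqrt L$ is tight for $K=1$.
- **Optimizing one iteration can cost a logarithmic factor.** A $(1-\varepsilon)$-optimal first iteration can force $\Omega_K(\log\min\{L,1/\varepsilon\})$ expected calls, again on a growing vocabulary. This holds for decoders with unlimited memory and full knowledge of both models. We give a matching upper bound.
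- **The loss also occurs for ordinary models.** Fix any memoryless draft with full support, and let a memoryless target approach it with the divergence of the text held fixed. An optimal first iteration makes the expected number of calls diverge, while block verification needs a bounded number.

## 2 Related Work

Token-level OT for multiple drafts was introduced by Sun et al. (2023) and developed by Khisti et al. (2025) and Hu et al. (2025). Thomas et al. (2026) and Weng et al. (2026) study multi-path verifiers that leave the target unchanged. Yin et al. (2024) compute the expected number of rejections of token-level SD. Pankratov and Alistarh (2025) and Pan (2026) relate acceptance length to the size of the draft tree.

The closest work is Sun et al. (2025). They prove that ordinary block verification is optimal over many iterations among single-draft verifiers that leave the target unchanged. They also note that GBV affects later iterations, and report that it is slower in experiments. For the different problem of training drafters, Zhao and Cai (2026) show that maximizing acceptance length in each round can lose a constant factor.

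Our results prove unbounded losses for verifiers, for every $K$. They use the OT formulation of Lin et al. (2026) without its restriction on couplings, and do not depend on that paper's theorems.

## 3 Preliminaries

### 3.1 Speculative Decoding

Let $p$ and $q$ be the draft and target laws of a text of $N\le L$ tokens over a finite vocabulary, with $q\ll p$. We write $p(u)$ and $q(u)$ for the probabilities of a prefix $u$, and $u\preceq y$ when $y$ begins with $u$. Put $w(u)=q(u)/p(u)$. The symbol $\mathrm{KL}$ denotes $\mathrm{KL}(q\|p)$ for the whole text, in nats, and $\mathrm{TV}$ is total variation distance.

**Definition 3.1 (Decoder).** In each iteration, a decoder draws $K$ fresh i.i.d. completions of the current text from $p$. It accepts a prefix of one of them, of length $\tau$, and appends one arbitrary token unless the text is complete. These tokens form the iteration's *block*. The number of iterations, or target calls, is $T$. The decoder is *lossless* if its final text $Y$ has law $q$.

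A decoder may use any memory, randomness and knowledge of $p$ and $q$.

### 3.2 The Transport Objective

For a law $Q$ of the remaining text, define

$$
\mathrm{OPT}(Q)=\max_{\pi\in\Pi(p^{\otimes K},\,Q)}\ \mathbb E_\pi\Big[\max_{k\le K}\operatorname{lcp}(X_k,Y)\Big].
\tag{1}
$$

Here $p$ is conditioned on the current text, $\Pi$ is the set of all couplings, and $\operatorname{lcp}$ is the length of the longest common prefix.

**Definition 3.2 (Myopic Decoder).** Let $Q_j$ be the conditional law of the remaining text given the first $j-1$ blocks. A lossless decoder is *myopic* if, for every $j$, the expected acceptance length of iteration $j$ given those blocks is $\mathrm{OPT}(Q_j)$.

This covers every lossless scheme that solves (1) and then replaces the target by some function of the blocks emitted so far.

### 3.3 Two Single-Draft Verifiers

Any two laws $P,Q$ on strings of equal length have a *maximal agreement coupling*. For every $u$, both strings then begin with $u$ with probability $\min\{P(u),Q(u)\}$ (Völlering, 2016; Sun et al., 2024). GBV implements this coupling. After a rejection, its correction token and modified next-token laws are proportional to $(Q(ux)-p(ux))_+$. It is myopic for $K=1$.

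Ordinary **block verification (BV)** keeps a drafted prefix $u$ with probability $b(u)$, where

$$
b(\varnothing)=1,\qquad b(ux)=\min\Big\{1,\ b(u)\frac{q(x\mid u)}{p(x\mid u)}\Big\}.
$$

Its block, continued according to the unchanged target $q$, has law $q$ (Sun et al., 2025). It is our baseline.

**Lemma 3.3 (Cost of BV).** BV satisfies

$$
\mathbb E[T]\le 1+\mathbb E_q\Big[\max_{u\preceq Y}\ln w(u)\Big]\le 2\,\mathrm{KL}+2 .
$$

The proof is in Appendix A.

## 4 Methodology

Problem (1) is hard to analyze for a given target, so we work in reverse. We specify a verifier and define the target as its output law. We arrange that the verifier is optimal and essentially unique, while its output stays close to the draft law.

### 4.1 Balanced Excursions

An *excursion* is a random string, generated from left to right, that either never ends or ends at a point recognizable from the string. Fix an integer $B\ge1$. Given an excursion law $\mathcal E$ and a real $n>0$, define a new excursion law $\mathrm{Wrap}(\mathcal E,n)$ as follows.

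1. Emit a *tag* $b$, uniform on $\{1/B,2/B,\dots,1\}$.
2. Call the string so far a *decision point*, and let $t$ be its length. With probability $h(t,b)$, emit $\downarrow$ and end. Otherwise emit $\uparrow$, followed by an independent sample of $\mathcal E$, called a *child*. If the child ends, repeat this step.

Among $K$ independent samples, the *winner* is the longest. Ties go to the larger tag and are then broken at random.

**Lemma 4.1 (Balance).** Write $p$ for the prefix probabilities of $\mathrm{Wrap}(\mathcal E,n)$. The function $h$ can be chosen so that every decision point $u$ satisfies

$$
\Pr(\text{winner}=u{\downarrow})=p(u{\uparrow})/n .
\tag{2}
$$

Let $x$ and $x'$ be the probabilities that $\mathrm{Wrap}(\mathcal E,n)$ and $\mathcal E$ never end. Then the expected number of children is $n(1-x)^K$, and

$$
x=n(1-x)^Kx'.
\tag{3}
$$

We always use this $h$. For $K=n=1$, nesting the construction gives the depth-first exploration of a critical Galton–Watson tree. Our target then follows a spine, in the spirit of Lyons et al. (1995). Equation (2) preserves this structure when the best of $K$ drafts is selected.

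### 4.2 The Reference Iteration

**Algorithm 1: Reference iteration**

*Input:* $K$ drafts of the remaining $R\ge1$ tokens, each beginning with a fresh sample of $\mathrm{Wrap}(\mathcal E,n)$.

1. Score each draft by the number of tokens before the $\downarrow$ that ends this excursion. If there is no such token, its score is $R$.
2. Choose the winner by score, then by tag, then at random. Let $s^*$ be its score and $U^*$ its first $s^*$ tokens.
3. Accept $U^*$. If $s^*<R$, append $\uparrow$. We call this case a *cut*.

After a cut, complete the text by any rule, depending only on the block, under which the child just opened never ends. We call the resulting law of $(\tau,Y)$ a *reference law*, and write $Q^*$ for the law of $Y$.

A sample of $Q^*$ never ends the current excursion, so it agrees with no draft for more than $s^*$ tokens. Hence Algorithm 1 attains $\mathrm{OPT}(Q^*)$. The tags force every other optimal solution to imitate it.

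**Lemma 4.2 (Rigidity).** Let $0\le\eta\le1/N$ and $\mathrm{TV}(Q,Q^*)\le\eta$. Consider any iteration whose remaining text $Y$ has law $Q$ and which satisfies $\mathbb E[\tau]\ge\mathrm{OPT}(Q)-N\eta$. Then the law of $(\tau,Y)$ is within total variation distance

$$
60K^2N\big(\sqrt{N\eta}+1/B\big)
$$

of the reference law.

Both lemmas are proved in Appendix B.

## 5 Theoretical Analysis

We begin with decoders that solve (1) in every iteration.

**Theorem 5.1 (Price of Myopic Decoding).** For every $K\ge1$ and all sufficiently large $L$, there are models with $N=L$ and $q\le4Kp$, on a finite vocabulary depending on $K$ and $L$, such that every myopic decoder satisfies

$$
\mathbb E[T]\ge\frac1{160}\sqrt{L/K}.
$$

On the same models, single-draft BV satisfies $\mathbb E[T]\le1+\ln(4K)$.

Thus exact OT yields $O(\sqrt{KL})$ tokens per call on these models, while BV yields at least $L/(1+\ln 4K)$. The vocabulary is very large, but its size serves only to control tie-breaking. With four tokens, the proof still gives the bound for one myopic decoder.

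For a single draft, the order $\sqrt L$ cannot be improved.

**Proposition 5.2 (Upper Bound for GBV).** For all models with $N\le L$, GBV satisfies

$$
\mathbb E[T]\le1+2\sum_{|u|<N}q(u)\,\mathrm{TV}\big(p(\cdot\mid u),q(\cdot\mid u)\big)\le1+\sqrt{2N\,\mathrm{KL}} .
$$

One might hope to take the gain of an optimal iteration and then recover by other means. The next theorem determines the worst-case order of that recovery. Write $\tau_1$ for the first acceptance length.

**Theorem 5.3 (Price of One Iteration).** For every $K\ge1$ there is $c_K>0$ with the following property. Let $L\ge1$, $\varepsilon\in[0,1)$ and $\Lambda=\min\{L,1/\varepsilon\}$, where $1/0=\infty$.

(a) There are models with $N\le L$ and $q\le3Kp$, on a finite vocabulary depending on $K$ and $\Lambda$, such that every lossless decoder with $\mathbb E[\tau_1]\ge(1-\varepsilon)\mathrm{OPT}(q)$ satisfies

$$
\mathbb E[T]\ge c_K\ln\Lambda .
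$$

(b) For all models with $N\le L$, some lossless decoder with $\mathbb E[\tau_1]\ge(1-\varepsilon)\mathrm{OPT}(q)$ satisfies

$$
\mathbb E[T]\le2\,\mathrm{KL}+2\ln(1+\Lambda)+5 .
$$

Finally, an unbounded loss needs neither a special construction nor a large vocabulary.

**Theorem 5.4 (Memoryless Models).** Fix $K\ge1$, $\lambda>0$, and a draft that emits i.i.d. tokens from a full-support distribution. Let the target emit i.i.d. tokens with divergence $D>0$ per token from the draft, and put $N=L=\lceil\lambda/D\rceil$. There is $a=a(K,\lambda)>0$ such that any lossless decoders with $\mathbb E[\tau_1]=\mathrm{OPT}(q)$ satisfy

$$
\liminf_{D\to0}\Pr(T>m)\ge a\qquad\text{for every }m .
$$

In particular $\mathbb E[T]\to\infty$, whereas BV has $\mathbb E[T]\le2\lambda+2+o(1)$.

Proposition 5.2 is proved in Appendix A, and the three theorems in Appendices C–E. All the bounds for BV follow from Lemma 3.3.

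**Remark 5.5 (Scope).** The theorems concern the unrestricted objective (1). For $K\ge2$, SpecTr-GBV aims at a restricted objective, so they do not bound that particular algorithm. They also do not bound verifiers that optimize only among rules leaving the target unchanged. The lower bounds are asymptotic and do not quantify the loss at short draft lengths.

## 6 Conclusions

The multi-draft block OT optimum is not a safe objective for speculative decoding. Attaining it in every iteration can multiply the number of target calls by order $\sqrt L$, for any fixed number of drafts. Attaining it once can cost order $\log L$, whatever the decoder does afterwards. A verifier that modifies the target therefore needs a guarantee on its total number of calls, because one-iteration optimality does not imply that this number is near the minimum.

Two questions remain open here: whether the lower bound in Theorem 5.1 can exceed order $\sqrt L$ for $K\ge2$, and the rate of divergence in Theorem 5.4.

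## A Proofs of Lemma 3.3 and Proposition 5.2

**Proof of Lemma 3.3.** Let $w^*(u)=\max_{v\preceq u}w(v)$. Induction gives $b(u)=w(u)/w^*(u)$, so

$$
\Pr(u\preceq Y,\ \tau<|u|)=q(u)\big(1-1/w^*(u)\big).
$$

After a rejection the text continues according to $q$. Therefore BV accepts exactly $u$ and appends $x$ with probability $q(ux)\big(1/w^*(u)-1/w^*(ux)\big)$. Writing $w_t^*$ for the value on the first $t$ tokens of $Y$, we get

$$
\Pr(\tau=t\mid Y)=1/w_t^*-1/w_{t+1}^*\qquad(t<N).
$$

A block with a rejection thus ends at a running maximum of $w$, and the same calculation applies to the next iteration. Given $Y$, a rejection occurs at position $t+1$ with probability $1-w_t^*/w_{t+1}^*\le\ln(w_{t+1}^*/w_t^*)$. Summing gives $\mathbb E[T]\le1+S$, where $S=\mathbb E_q\ln w_N^*$.

Stopping when $w$ first exceeds $z$ shows that $p(w_N^*>z)\le q(w_N^*>z)/z$. Integrating over $z\ge1$ gives $\mathbb E_pw_N^*\le1+S$. By Jensen's inequality,

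$$
S-\mathrm{KL}=\mathbb E_q\ln\frac{w_N^*}{w(Y)}\le\ln(1+S)\le\frac{S+1}2 .
$$

Hence $S\le2\,\mathrm{KL}+1$. ∎

**Proof of Proposition 5.2.** Fix $u$ with $q(u)>0$ and put $z(x)=q(x\mid u)/p(x\mid u)$. Expectations below are over $x\sim p(\cdot\mid u)$. By induction on the modifications, every modified next-token law at $u$ is $p(x\mid u)$ times a nondecreasing function of $z(x)$.

Let $H$ range over histories of blocks whose concatenation $v$ is a prefix of $u$, and let $Q_H$ be the corresponding target. Put

$$
\beta_H=\Pr(H)\,p(u\mid v),\qquad g_H(x)=\Pr(H)\,\frac{Q_H(ux\mid v)}{p(x\mid u)} .
$$

The probability that $H$ occurs and the next iteration accepts exactly up to $u$ is

$$
I_H=\min\{\mathbb Eg_H,\beta_H\}-\mathbb E\min\{g_H,\beta_H\}
=\min\{\mathbb E(g_H-\beta_H)_+,\ \mathbb E(\beta_H-g_H)_+\}.
$$

The probability that $H$ occurs and this iteration emits $x$ after $u$ is $p(x\mid u)e_H(x)$, where

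$$
e_H=\min\{g_H,\beta_H\}+I_H\frac{(g_H-\beta_H)_+}{\mathbb E(g_H-\beta_H)_+}
$$

and $0/0=0$. Each $e_H$ is a nondecreasing function of $z$, and $\sum_He_H=q(u)z$.

Both $\mathbb E(e_H-\beta_H)_+$ and $\mathbb E(\beta_H-e_H)_+$ are at least $I_H$. So $\mathbb E|e_H-c|\ge I_H$ for every constant $c$. Choose $x_0$ such that $z(x_0)$ is a median of $z$. For each $x$, the differences $e_H(x)-e_H(x_0)$ share a sign, whence

$$
\sum_HI_H\le\sum_H\mathbb E|e_H-e_H(x_0)|=q(u)\,\mathbb E|z-z(x_0)|\le q(u)\,\mathbb E|z-1| .
$$

Summing over $u$ bounds the expected number of rejections and proves the first inequality. The second follows from Pinsker's inequality, Cauchy–Schwarz and the chain rule for $\mathrm{KL}$. ∎

## B Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Define $h(t,b)$ in lexicographic order of $(t,b)$. Let $\pi$ be the probability of having tag $b$ and a decision point of length $t$. Let $G$ be the probability of ending at an earlier pair. Both are determined by earlier values of $h$. If $\pi=0$, choose $h$ arbitrarily. Otherwise let $h\in(0,1)$ solve

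$$
(G+\pi h)^K-G^K=\pi(1-h)/n .
$$

A solution exists because the left side increases from $0$ and the right side decreases to $0$.

The left side is the probability that the winner ends at $(t,b)$. Given this event, its last decision point is $u$ with probability $p(u)/\pi$. This proves (2).

The winner ends with probability $(1-x)^K$. Summing (2) therefore gives $\sum_up(u{\uparrow})=n(1-x)^K$, which is the expected number of children. Since this is finite, the excursion is infinite exactly when one of its children is, almost surely. The events that the child opened at $u{\uparrow}$ is infinite are disjoint and have probabilities $p(u{\uparrow})x'$. This proves (3). ∎

**Proof of Lemma 4.2.** Let $U$ be the accepted prefix, and compute $s^*$ and $U^*$ from the same drafts.

*The accepted length.* Coupling $Q$ with $Q^*$ gives $\mathrm{OPT}(Q)\ge\mathbb Es^*-N\eta$. Also, $\tau>s^*$ requires $Y$ to end the current excursion, which has probability at most $\eta$. Thus $\mathbb E(s^*-\tau)_+\le3N\eta$, and

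$$
\Pr(\tau\ne s^*)\le4N\eta .
$$

*The accepted draft.* Let $b^*$ be the winner's tag. Let $b_Y$ be the first token of $Y$, taken as $0$ if it is not a tag. Under $Q^*$ the first token has the law of $b^*$, so $\mathbb Eb_Y\ge\mathbb Eb^*-\eta$. If $\tau=s^*$, the accepted draft has maximal score, which is at least $1$, and so $b_Y\le b^*$. It follows that $\mathbb E(b^*-b_Y)_+\le5N\eta$.

Put $\gamma=\sqrt{N\eta}$. Then $\Pr(b^*-b_Y>\gamma)\le5\gamma$. Two of the drafts have tags within $\gamma$ of each other with probability at most $K^2(\gamma+1/B)$. If neither event occurs and $\tau=s^*$, the accepted draft is the winner. Hence

$$
\Pr(U\ne U^*)\le\xi:=10K^2(\gamma+1/B).
$$

*The continuation.* Under the reference law, $Y$ has no decision point of the current excursion after time $\tau$. So $Q^*(u)=\Pr(u\preceq U^*)$ for every such point $u$. In the given iteration, the probability that $Y$ has a decision point after $\tau$ is therefore at most

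$$
\sum_{t\le R}\ \sum_{\substack{|u|=t\\ u\text{ a decision point}}}\big[Q(u)-\Pr(u\preceq U)\big]\le N(\eta+\xi).
$$

Outside an event of probability $\xi+N(\eta+\xi)$, either $\tau=R$ or $\tau$ is the length of the last decision point of $Y$. Under the reference law this always holds.

It remains to compare the laws of $(\mathbf 1\{\tau=R\},Y)$. This pair has masses $\Pr(U=y)$ and $Q(y)-\Pr(U=y)$, so its law is within $\eta+2\xi$ of the reference one. The total error is at most $\eta+3\xi+N(\eta+\xi)\le6N\xi$. ∎

## C Proof of Theorem 5.1

**The models.** Put $N=L$ and $m=\lfloor\sqrt{L/(32K)}\rfloor$. Let $\mathcal E_m$ be an infinite string of filler tokens, and set

$$
\mathcal E_i=\mathrm{Wrap}(\mathcal E_{i+1},1)\quad(1\le i<m),\qquad
\mathcal E_0=\mathrm{Wrap}(\mathcal E_1,n),\qquad n=\frac1{2Kx_1}.
$$

Here $x_i$ is the probability that $\mathcal E_i$ never ends, and we call $i$ the *depth*. By (3), the $x_i$ do not depend on $B$, and

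$$
\frac1{x_i}-\frac1{x_{i+1}}=\frac{1-(1-x_i)^K}{x_i}\in[1,K]\qquad(1\le i<m).
\tag{4}
$$

Since $x_m=1$, we have $x_i\le1/(m-i+1)$. The increments in (4) thus tend to $K$ as $m-i\to\infty$. Hence $m/3\le n\le m/2$ for large $L$.

Let $p$ be the law of the first $N$ tokens of $\mathcal E_0$, padded with filler if it ends. The *reference decoder* applies Algorithm 1 at depths $0,1,2,\dots$ until the text is complete. At depth $m$ it accepts the filler. Let $q$ be its output law.

This decoder never ends a child opened by a cut. Each iteration before depth $m$ therefore has a reference law, and the decoder is myopic.

**The likelihood ratio.** Let $V_k$ be the set of prefixes of the untruncated $\mathcal E_0$ whose last token opens an excursion of depth $k$. Each $v\in V_k$ splits uniquely into $k$ blocks, at the openings of its unfinished children. By (2), for $1\le k\le m$ and $|v|\le N$,

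$$
\Pr(\text{the first $k$ iterations are cuts and produce }v)=p(v)/n .
\tag{5}
$$

A text $y$ and a number of cuts $k\le m$ determine the positions of the cuts. A fully accepted last block has probability at most $K$ times its draft probability. Summing over $k$ gives

$$
q(y)\le K(1+m/n)\,p(y)\le4Kp(y).
$$

**The reference decoder is slow.** By Lemma 4.1, the expected number of excursions of depth $k$ is

$$
\sum_{v\in V_k}p(v)=n\prod_{i=0}^{k-1}(1-x_i)^K=n(1-x_0)^K\frac{x_1}{x_k}\le n .
\tag{6}
$$

Take $k=\lceil n\rceil$. Equation (3) gives $x_0\le nx_1=1/(2K)$, so $(1-x_0)^K\ge1/2$. Equation (4) gives $x_1/x_k\ge1-K(k-1)x_1\ge1/2$. Thus $\sum_{v\in V_k}p(v)/n\ge1/4$.

Each excursion of positive depth accounts for at most three non-filler tokens, and the root for at most two. By (6), the expected number of non-filler tokens is at most $3nm+2\le2m^2$. For $v\in V_k$, the events that $v$ occurs and the excursion it opens never ends are disjoint, with probabilities $p(v)x_k$. Markov's inequality and $nx_k\ge1/(2K)$ give

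$$
\sum_{v\in V_k,\ |v|\ge N}\frac{p(v)}n\le\frac1{nx_k}\cdot\frac{2m^2}N\le\frac{4Km^2}N\le\frac18 .
$$

By (5), the reference decoder has $\Pr(T>k)\ge1/8$, for every $B$.

**Every myopic decoder is slow.** Keep $K$ and $L$ fixed, let $B\to\infty$, and choose any myopic decoder for each $B$. We claim that, for $j\le k$, the joint law of its first $j$ blocks and its final text is within $o(1)$ in total variation of that of the reference decoder.

For $j=0$, this is losslessness. Suppose it holds for some $j<k$. Then, outside histories of probability $o(1)$, the first $j$ blocks form a reference history, and the two conditional laws of the remaining text are within $o(1)$. If the text is unfinished, the next iteration starts a wrapped excursion and is optimal for its conditional law. Lemma 4.2 then gives the claim for $j+1$.

The decoders were arbitrary, so for some finite $B$ every myopic decoder has $\Pr(T>k)\ge1/9$. Consequently

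$$
\mathbb E[T]\ge\frac n9\ge\frac m{27}\ge\frac1{160}\sqrt{L/K}
$$

for large $L$. ∎

## D Proof of Theorem 5.3

**(a)** Since $T\ge1$, we may assume that $\Lambda$ is large in terms of $K$. Put $m=\lfloor\Lambda^{1/7}\rfloor$, $N=5m^2\le L$ and $n=m/(2K)$.

Let $\mathcal E$ list the steps of a simple symmetric random walk started at height $1$. It ends if the walk hits $0$, and continues with filler forever if the walk hits $m$. The latter has probability $1/m$, and the expected number of steps is $m-1$.

Let $p$ be $\mathrm{Wrap}(\mathcal E,n)$, padded and truncated to $N$ tokens. To define $q$, run Algorithm 1 once. After a cut, continue with the walk conditioned to hit $m$ before $0$, and truncate. The text determines the position of a cut, so (2) gives

$$
q\le(K+m/n)\,p=3Kp .
$$

Let $F$ be the event that the first block ends by opening a walk, and that this walk reaches $m$ within the text. Let $x$ be the probability that $\mathrm{Wrap}(\mathcal E,n)$ never ends. By (3), $x\le1/(2K)$ and $2Kx=(1-x)^K\ge1/2$. The expected number of non-filler tokens in the untruncated excursion is at most $nm+2$. Under the reference law, (2) and Markov's inequality give

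$$
\Pr(F)=\frac mn\,p(\text{some walk reaches $m$ within $N$ tokens})
\ge2K\Big(x-\frac{nm+2}N\Big)\ge\frac14 .
$$

Apply Lemma 4.2 with $Q=Q^*=q$, $\eta=\varepsilon$ and $B=1000K^2N$. Since $N^3\varepsilon\le125/m$, its error is at most $1/8$ for large $m$. Every decoder in the statement therefore has $\Pr(F)\ge1/8$.

Consider an iteration $j\ge2$ that starts at height $z\in[1,m)$ of the walk opened by the first block. Let $ze^{\zeta_j}$ be the greatest height this walk reaches in any of the $K$ drafts. For other iterations put $\zeta_j=0$.

In a draft, the stopped walk is a nonnegative martingale. Ville's inequality gives $\Pr(\zeta_j>s\mid\text{past})\le Ke^{-s}$, so $\mathbb E[\zeta_j\mid\text{past}]\le1+\ln K$. The appended token at most doubles the height. Hence

$$
\mathbf 1_F\ln m\le\sum_{j=2}^T(\zeta_j+\ln2).
$$

Taking expectations yields $\mathbb E[T]\ge\ln m\,/\,(8(1+\ln2K))$, which proves (a).

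**(b)** Sample $Y$ from an optimal coupling with the drafts, and let $\tau$ be the longest common prefix length in (1). Put

$$
g=\lfloor\varepsilon\,\mathrm{OPT}(q)\rfloor+1,\qquad\tau_1=g\lfloor\tau/g\rfloor .
$$

Then $\mathbb E[\tau_1]\ge(1-\varepsilon)\mathrm{OPT}(q)$. The nonnegative integer $\tau_1/g$ has mean at most $\Lambda$. Comparison with the geometric distribution bounds its entropy by $H(\tau_1)\le1+\ln(1+\Lambda)$.

Emit the first $\min\{\tau_1+1,N\}$ tokens $U$ of $Y$, and discard the rest. Let $Q$ be the conditional law of the discarded part given $(\tau_1,U)$. Bayes' rule gives

$$
\mathbb E\,\mathrm{KL}\big(Q\,\|\,p(\cdot\mid U)\big)
=\mathrm{KL}+\mathbb E\ln\Pr(\tau_1\mid Y)+\mathbb E\ln\frac{p(U)}{\Pr(U\mid\tau_1)}+H(\tau_1).
$$

The second term is nonpositive. So is the third, by Jensen's inequality, because $\tau_1$ fixes the length of $U$.

Finish the text by running BV with target $Q$. The decoder is lossless, and Lemma 3.3 gives $\mathbb E[T]\le3+2\big(\mathrm{KL}+H(\tau_1)\big)$. ∎

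## E Proof of Theorem 5.4

Let $\mu$ be the smallest token probability of the draft, and let $\delta=\max_x|q(x)/p(x)-1|$, the maximum being over tokens. Constants in $O(\cdot)$ depend only on $p$, $K$ and $\lambda$. A subscript $t$ denotes evaluation at a $p$-random string of length $t$. Since $D\asymp\delta^2$,

$$
\mathbb E(w_t-1)^2\le(1+\delta^2)^t-1=O(t/N)\qquad(t\le N).
\tag{7}
$$

Put $n=\lfloor N/2\rfloor$.

**Reduction to one selected draft.** We use the select-then-couple viewpoint of Khisti et al. (2025) and Thomas et al. (2026). Call $r$ *feasible* if one can select one of $K$ i.i.d. drafts so that it begins with $u$ with probability $p(u)r(u)$, for all $u$. Such an $r$ is a $p$-martingale with values in $[0,K]$.

Feasibility is preserved when a $p$-preserving Markov kernel is applied to the selected law. Indeed, applying the kernel independently to all $K$ drafts leaves them i.i.d. from $p$.

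For the given decoder, select a draft containing the first accepted prefix. Then

$$
\Pr(u\preceq Y,\ \tau_1\ge|u|)\le p(u)\min\{w(u),r(u)\}.
$$

For any feasible $r$, a maximal agreement coupling attains all these bounds. An optimal first iteration must therefore attain them too, and its $r$ must maximize

$$
V(r)=\sum_{t=1}^N\mathbb E\min\{w_t,r_t\}.
$$

Writing $M=w-r$, we obtain

$$
\Pr(u\preceq Y,\ \tau_1<|u|)=p(u)M(u)_+ .
\tag{8}
$$

In particular, $M$ is positive along $Y$ at all times after the first rejection, almost surely.

By the central limit theorem, $\ln w_n$ converges in law to $G\sim\mathcal N(-\lambda/2,\lambda)$. Hence

$$
\liminf_{D\to0}\Pr(\tau_1<n)\ge a:=\mathbb E(e^G-K)_+>0 .
\tag{9}
$$

**Lemma E.1 (Small Crossings).** Fix $c\in(0,1)$. For all sufficiently small $D$, no prefix $u$ with $|u|<n$ has extensions with $M(ux)\ge c$ and $M(ux')\le-c$.

*Proof.* Suppose such $u,x,x'$ exist. Since $w(ux')\le K$, we have $w(u)\le2K$ for small $D$. For continuations $v$, put

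$$
r^+(v)=r(ux'v),\qquad r^-(v)=r(uxv),\qquad\bar w(v)=w(u)w(v).
$$

For a martingale $s$, let $W(s)=\sum_{t=0}^{N-|u|-1}\mathbb E\min\{\bar w_t,s_t\}$. The two subtrees contribute $p(ux')W(r^+)+p(ux)W(r^-)$ to $V(r)$, up to an error $O(\delta N)p(u)$. The same error bound holds for any other martingales on these subtrees.

Choose $\theta_0\le1/4$ small in terms of $c$. Put $\theta_{i+1}=\theta_i^3$, $t_i=\lfloor\theta_iN\rfloor$ and $J=\lceil400K^2/c^2\rceil$. By orthogonality of martingale increments, some $i<J$ satisfies

$$
\sum_\pm\mathbb E\big(r^\pm_{t_i}-r^\pm_{t_{i+1}}\big)^2\le c^2/200 .
\tag{10}
$$

Let $\bar r^\pm$ be the average of $r^\pm$ over the first $t_{i+1}$ tokens. By (7), deleting the factors of these tokens from $\bar w_t$ changes it by $O(\sqrt{\theta_{i+1}})$ in mean absolute value. After that deletion, concavity of the minimum shows that averaging cannot lower the term of $W$ at any time $t\ge t_{i+1}$. The earlier terms total at most $Kt_{i+1}$. Thus

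$$
W(\bar r^\pm)\ge W(r^\pm)-O(\theta_i^{3/2}N).
$$

Fix $t\le t_i$. By Jensen's inequality and (10), $\sum_\pm\mathbb E(\bar r_t^\pm-r_0^\pm)^2\le c^2/200$. Also $\mathbb E(\bar w_t-w(u))^2=O(\theta_0)$. By Chebyshev's inequality, all three processes are within $c/4$ of their initial values with probability at least $1/2$. On this event, for small $\delta$,

$$
\bar r_t^+\ge\bar w_t+c/4,\qquad\bar r_t^-\le\bar w_t-c/4 .
$$

Put $\alpha=p(x')/(p(x)+p(x'))$ and $s=\alpha\bar r^++(1-\alpha)\bar r^-$. The quantity

$$
\min\{\bar w_t,s_t\}-\alpha\min\{\bar w_t,\bar r_t^+\}-(1-\alpha)\min\{\bar w_t,\bar r_t^-\}
$$

is always nonnegative, and is at least $\mu c/4$ on that event. Therefore

$$
W(s)-\alpha W(r^+)-(1-\alpha)W(r^-)\ge\frac{\mu c}8\theta_iN-O(\theta_i^{3/2}N)\ge\frac{\mu c}{16}\theta_JN ,
$$

provided $\theta_0$ was chosen small enough.

Using $s$ on both subtrees is feasible. It results from resampling the token after $u$ from $p$ conditioned on $\{x,x'\}$, and the next $t_{i+1}$ tokens from $p$, in every string that begins with $ux$ or $ux'$. This kernel preserves $p$. For small $D$, the gain exceeds the error $O(\delta N)$, contradicting the optimality of $r$. ∎

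**The first rejection leaves $M$ small.** Fix $c\in(0,1)$, put $\gamma=c^{1/3}$, and take $D$ small enough for Lemma E.1. By (8), the first iteration accepts exactly $u$, with $|u|<n$, with probability

$$
p(u)\big[\mathbb E_xM(ux)_+-M(u)_+\big]\le p(u)\,\mathbb E_x\big(-M(ux)\big)_+ .
$$

Suppose this is positive and some extension of $u$ has $M>\gamma$. By the lemma, the probability is at most $c\,p(u)$. Some extension has $M<0$, so the conditional variance of $M$ at $u$ is at least $\mu\gamma^2/4$.

These variances, weighted by $p(u)$, sum to at most $\mathbb EM_N^2=O(1)$. Hence the probability that $\tau_1<n$ and the first block ends with $M>\gamma$ is $O(c/\gamma^2)=O(\gamma)$.

**Later iterations raise $M$ slowly.** Let $Z=M+c/\mu$. Suppose that $|u|<n$ and $M(u)>0$. By the lemma, either all extensions of $u$ have $M>-c$, or all have $M<c$. In either case, the martingale property gives

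$$
0\le Z(ux)\le2Z(u)/\mu\qquad\text{for every }x .
$$

So, along a fresh draft, $Z$ is a nonnegative martingale until $M\le0$ or length $n$ is reached.

Fix $A>1$. By Ville's inequality, with probability at least $1-mK/A$, no draft in iterations $2,\dots,m$ multiplies $Z$ by more than $A$ up to this stopping time. The emitted text stays in $\{M>0\}$. Each of these iterations, including its appended token, therefore multiplies $Z$ by at most $2A/\mu$ up to length $n$.

Outside the two exceptional events, $\tau_1<n$ and $T\le m$ imply that the value of $M$ on the first $n$ tokens of $Y$ is at most

$$
\eta:=(\gamma+c/\mu)(2A/\mu)^m .
$$

By (8), the event that $\tau_1<n$ and this value is at most $\eta$ has probability at most $\eta$. Consequently

$$
\limsup_{D\to0}\Pr(\tau_1<n,\ T\le m)\le O(\gamma)+mK/A+\eta .
$$

Let $c\to0$ and then $A\to\infty$. The right side tends to zero, and (9) completes the proof. ∎
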